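# A short proof of the stability criterion for linear programming problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

A theorem of Nguyen Dinh Hoa says that a linear programming problem in reflexive Banach spaces and its dual have optimal solutions under all small perturbations of the data if and only if both systems of constraints are regular. We prove it by one separation argument and one application of the uniform boundedness principle. No open mapping theorem, perturbation theorem for inequalities or strong duality theorem is used, and only the space of the primal variable has to be reflexive. For regular problems the same argument shows that nearby problems have no duality gap and uniformly bounded optimal sets. Local Lipschitz continuity of the optimal value and weak upper semicontinuity of the primal optimal set follow.

## Introduction

Robinson [10] characterized the finite-dimensional dual pairs of linear programs that remain solvable under all small changes of their coefficients. Hoa [6, Theorem 2.2] extended the characterization to programs over closed convex cones in reflexive Banach spaces. The criterion consists of two algebraic conditions, $(R_p)$ and $(R_d)$, related to the condition of Zowe and Kurcyusz [14]. Their necessity is immediate, and the work lies in their sufficiency.

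The proof in [6] uses the open mapping theorem for convex processes [9] to bound level sets, and Robinson's stability theorems for linear systems [8] to pass to the perturbed problems. It then minimizes over weakly compact sets, once for each problem. The shortest alternative that we can assemble from the literature has three stages, each applied to both problems:

1. The open mapping theorem turns regularity into an interior point condition.
2. By [8], this condition survives a perturbation of the operator.
3. A strong duality theorem ([11, Proposition 2.9], [13, Proposition 2]) gives optimal solutions.

Renegar [7] obtained quantitative bounds for the optimal solutions and for the change of the optimal value. His bounds are expressed through the distances of the data from infeasibility, so to apply them here one must first show that regularity makes these distances positive.

The proof below dispenses with all three stages. We write the two problems as one skew-symmetric system. If this system has no solution, or has a large one, then its homogeneous part has an approximate solution of norm one. Under regularity, the uniform boundedness principle forbids a sequence of such vectors with errors tending to zero. The only outside results needed for the criterion are the theorems of Hahn–Banach, Banach–Alaoglu and Banach–Steinhaus.

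The ingredients have precedents. The skew-symmetric form is classical [2]; see [4] for cones. Proposition 1.2 is an approximate Farkas lemma of the kind introduced by Todd and Ye [12] and extended to cones by Pólik and Terlaky [5]. Our use of uniform boundedness follows the standard proof that the adjoint of a surjective operator is bounded below [1, Theorem 2.20]. Testing a functional against the decomposition supplied by regularity is also how optimal sets and multipliers are bounded in [6, 14]. Our contribution is the way these ideas are combined, which gives existence, boundedness and stability in a single step.

Section 1 introduces the system and proves the approximate alternative. Section 2 contains the stability criterion (Theorem 2.1) and its consequences for the optimal value and the optimal set.

## 1. Regularity and the primal-dual system

Let $X$ and $Y$ be real Banach spaces, with $X$ reflexive, and let $C\subset X$ and $K\subset Y$ be nonempty closed convex cones. Their polar cones are

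$$C^\circ=\{x^*\in X^*:\langle x^*,x\rangle\le 0\ \ \forall x\in C\},\qquad K^\circ=\{y^*\in Y^*:\langle y^*,y\rangle\le 0\ \ \forall y\in K\}.$$

The *data* are a triple $d=(A,b,c^*)\in\mathscr L(X,Y)\times Y\times X^*$, with norm $\|d\|=\|A\|+\|b\|+\|c^*\|$. They define the problems

$$(\mathscr P)\qquad \text{minimize }\langle c^*,x\rangle\quad\text{subject to}\quad b-Ax\in K,\quad x\in C,$$

$$(\mathscr D)\qquad \text{maximize }\langle y^*,b\rangle\quad\text{subject to}\quad A^*y^*-c^*\in C^\circ,\quad y^*\in K^\circ .$$

We write $P$ and $D$ for their optimal sets, and $R^+=[0,\infty)$.

DEFINITION [6]. The regularity conditions for $(\mathscr P)$ and $(\mathscr D)$ are

$$(R_p)\quad AC+K-R^+b=Y,\qquad\qquad (R_d)\quad -A^*K^\circ+C^\circ+R^+c^*=X^*.$$

To treat the problems together, give $F=X^*\times Y$ the sum norm. As $X$ is reflexive, $F^*=X\times Y^*$ with the maximum norm. For $u=(x^*,y)\in F$ and $z=(x,y^*)\in F^*$ the pairing is $\langle u,z\rangle=\langle x^*,x\rangle+\langle y^*,y\rangle$. Put

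$$H=C^\circ\times K,\qquad G=C\times K^\circ,\qquad T(x,y^*)=(A^*y^*,-Ax),\qquad q=(c^*,-b).$$

Then $H$ is a closed convex cone in $F$. Its polar cone is $G$, because $C^{\circ\circ}=C$ by the Hahn–Banach theorem. The operator $T:F^*\to F$ and the vector $q\in F$ depend linearly and continuously on $d$, and

$$\langle Tz,w\rangle=-\langle Tw,z\rangle,\qquad\text{in particular}\quad\langle Tz,z\rangle=0. \tag{1.1}$$

The *primal-dual system* of $d$ is

$$(\mathscr S)\qquad z\in G,\qquad Tz-q\in H,\qquad \langle q,z\rangle\le 0 .$$

PROPOSITION 1.1.

(a) *If $(\mathscr S)$ is solvable, then $(\mathscr P)$ and $(\mathscr D)$ have the same value, and the solution set of $(\mathscr S)$ is $P\times D$.*

(b) *The conditions $(R_p)$ and $(R_d)$ together are equivalent to*

$$H-TG+R^+q=F. \tag{1.2}$$

Proof. (a) For $z=(x,y^*)$, the first two relations of $(\mathscr S)$ say that $x$ and $y^*$ are feasible. By (1.1) they imply

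$$\langle c^*,x\rangle-\langle y^*,b\rangle=\langle q,z\rangle=-\langle Tz-q,z\rangle\ge0 .$$

So the solutions of $(\mathscr S)$ are the feasible pairs with equal objective values, and such pairs are optimal. If one exists, then every optimal pair has equal objective values.

(b) We have $H-TG=M\times N$, where $M=C^\circ-A^*K^\circ$ and $N=K+AC$ are convex cones. Projecting (1.2) onto the two factors gives $(R_d)$ and $(R_p)$. Conversely, $(R_d)$ applied to $-c^*$ gives $-c^*\in M$, and $(R_p)$ applied to $b$ gives $b\in N$. Hence the sets $M+tc^*$ and $N-tb$ increase with $t\ge0$. They exhaust $X^*$ and $Y$, so their products exhaust $F$. ∎

The next statement requires no regularity.

PROPOSITION 1.2. *Let $r>0$. Suppose that $(\mathscr S)$ either has no solution or has a solution of norm greater than $r$. Then there is $w\in G$ with $\|w\|=1$ such that*

$$\langle q,w\rangle\le0\qquad\text{and}\qquad -\langle Tz,w\rangle\le\frac{2\|q\|}{r}\,\|z\|\quad\text{for all } z\in G. \tag{1.3}$$

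Proof. Let $v$ be a solution with $\|v\|>r$. For $z\in G$ we have $-\langle Tz,v\rangle=\langle Tv,z\rangle\le\langle q,z\rangle\le\|q\|\,\|z\|$, so $w=v/\|v\|$ satisfies (1.3).

Suppose now that there is no solution. The convex set $G_r=\{z\in G:\|z\|\le r\}$ is weak\* compact by the Banach–Alaoglu theorem, and (1.1) shows that $T$ is weak\*-to-weak continuous. Thus

$$Q=\{(Tz-q,\ \langle q,z\rangle): z\in G_r\}$$

is a weakly compact convex subset of $F\times R$. It does not meet the closed convex cone $H\times(-\infty,0]$. By the separation theorem, some $(w,s)\in F^*\times R$ is nonpositive on this cone and positive on $Q$. This means that $w\in G$, $s\ge0$ and

$$\langle Tz-q,w\rangle+s\langle q,z\rangle>0\qquad\text{for all } z\in G_r. \tag{1.4}$$

Taking $z=0$ gives $\langle q,w\rangle<0$, so we may rescale $(w,s)$ to have $\|w\|=1$. If $sr\ge1$, then $z=w/s$ lies in $G_r$ and makes the left side of (1.4) zero, by (1.1). Hence $sr<1$, and (1.4) gives

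$$-\langle Tz,w\rangle<-\langle q,w\rangle+s\langle q,z\rangle\le 2\|q\|\qquad\text{for all } z\in G_r .$$

Now (1.3) follows by homogeneity. ∎

## 2. Regularity and stability of the dual pair

A *perturbation* of $d$ is a family of data $d_p=(A_p,b_p,c_p^*)$, indexed by a linear topological space $Z$, such that $d_0=d$ and $\|d_p-d\|\to0$ as $p\to0$. The cones stay fixed. The pair $(\mathscr P)$, $(\mathscr D)$ is *stable* if, for every perturbation, both problems with data $d_p$ have optimal solutions for all $p$ in some neighbourhood of $0$. (Necessity in [6] must be read with this quantifier, since a constant family gives no information about regularity.)

The equivalence of (a) and (c) below is Theorem 2.2 of [6], where $Y$ is also assumed reflexive.

THEOREM 2.1. *Let $X$ be a reflexive Banach space and $Y$ a Banach space. The following statements are equivalent.*

(a) *The conditions $(R_p)$ and $(R_d)$ hold.*

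(b) *There is $r\ge1$ such that, whenever $\|d'-d\|\le1/r$, both problems with data $d'$ have optimal solutions, their values are equal, and all their optimal solutions have norm at most $r$.*

(c) *The pair $(\mathscr P)$, $(\mathscr D)$ is stable.*

Proof. (a) ⇒ (b). Suppose that (b) fails. By Proposition 1.1(a), for each $n\ge 1$ there are data $d_n$ with $\|d_n-d\|\le1/n$ whose primal-dual system has no solution or has one of norm greater than $n$. Let $T_n$ and $q_n$ correspond to $d_n$. Proposition 1.2 gives a unit vector $w_n\in G$ satisfying (1.3) with $T_n,q_n,n$ in place of $T,q,r$. The positive numbers

$$\varepsilon_n=\|T_n-T\|+\|q_n-q\|+\frac{2\|q_n\|+1}{n}$$

tend to zero, and

$$\langle q,w_n\rangle\le\varepsilon_n,\qquad -\langle Tz,w_n\rangle\le\varepsilon_n\|z\|\quad\text{for all } z\in G .$$

Let $u\in F$. By (1.2), $u=h-Tz+tq$ with $h\in H$, $z\in G$ and $t\ge0$. Since $\langle h,w_n\rangle\le0$, we get

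$$\langle u,w_n/\varepsilon_n\rangle\le\|z\|+t\qquad\text{for all } n .$$

The same applies to $-u$, so the functionals $w_n/\varepsilon_n$ are pointwise bounded on the Banach space $F$. By the Banach–Steinhaus theorem their norms are bounded. This is a contradiction, because $\|w_n/\varepsilon_n\|=1/\varepsilon_n\to\infty$.

(b) ⇒ (c). For any perturbation, $\|d_p-d\|\le1/r$ on a neighbourhood of $0$.

(c) ⇒ (a). Given $u\in F$, keep $A$ fixed and perturb $b$ and $c^*$ so that $q_p=q-pu$, $p\in R$. For some $p>0$ both problems are feasible, so $h=Tz-q+pu\in H$ for some $z\in G$. Then $u=(h-Tz+q)/p$, which proves (1.2). ∎

This completes the proof of the criterion. Statement (b) also gives the continuity properties considered in [6, Theorem 2.3]. Let $f(d')$ and $P(d')$ denote the value and the optimal set of the primal problem with data $d'$. The Lipschitz estimate below is of the type found in [7].

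THEOREM 2.2. *Let $X$ be reflexive, let $(R_p)$ and $(R_d)$ hold, and take $r$ as in Theorem 2.1(b). For all data $d_1,d_2$ within distance $1/r$ of $d$,*

$$|f(d_1)-f(d_2)|\le r^2\|d_1-d_2\|. \tag{2.1}$$

*Moreover, every weakly open set $W\supset P$ contains $P(d')$ for all $d'$ near $d$. Thus, for every perturbation, $f(d_p)$ is continuous and $P(d_p)$ is weakly upper semicontinuous at $p=0$.*

Proof. Let $x$ be primal optimal for $d_2$ and let $y^*$ be dual optimal for $d_1$. Feasibility and the absence of a gap give

$$f(d_1)=\langle y^*,b_1\rangle\le\langle c_1^*,x\rangle+\langle y^*,b_1-A_1x\rangle,$$

$$f(d_2)=\langle c_2^*,x\rangle\ge\langle c_2^*,x\rangle+\langle y^*,b_2-A_2x\rangle .$$

Subtracting and using $\|x\|,\|y^*\|\le r$, we get $f(d_1)-f(d_2)\le r^2\|d_1-d_2\|$. Symmetry gives (2.1).

If the second assertion fails, there are $d_n\to d$ and $x_n\in P(d_n)\setminus W$ with $\|x_n\|\le r$. Along a subsequence, $x_n$ converges weakly to some $x\notin W$, and $b_n-A_nx_n$ converges weakly to $b-Ax$. The cones $C$ and $K$ are weakly closed, so $x$ is feasible for $(\mathscr P)$. Also $\langle c^*,x\rangle=\lim\langle c_n^*,x_n\rangle=\lim f(d_n)=f(d)$. Hence $x\in P\subset W$, a contradiction. ∎

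REMARK. The reflexivity of $X$ cannot be dropped from Theorem 2.1, and the weak topology in Theorem 2.2 cannot be replaced by the norm topology. For any Banach space $X$, take

$$Y=R\times X,\qquad K=\{(t,x):\|x\|\le t\},\qquad Ax=(0,-x),\qquad b=(1,0).$$

Then $K-R^+b=Y$ and $A^*K^\circ=X^*$, so $(R_p)$ and $(R_d)$ hold for all $C$ and $c^*$. The primal feasible set is $\{x\in C:\|x\|\le1\}$.

If $X$ is not reflexive, James's theorem [3] gives $c^*\in X^*$ that does not attain its norm on the unit ball. With $C=X$, the problem $(\mathscr P)$ then has no optimal solution.

Now let $X=\ell^2$ with unit vectors $e_n$, let $C$ be the nonnegative cone, and let $c^*=(1/i)_{i\ge1}$. Then $P=\{0\}$, while $e_n$ is optimal for the cost $c^*-e_n/n$. So upper semicontinuity in norm fails, and [6, Theorem 2.3] has to be understood in the weak topology, which is the one used in its proof.

Finally, let $X=C=R^n$, $Y=R^m$, and let $K$ be the nonnegative orthant. Condition $(R_p)$ then says that $Ax<b$ (componentwise) is solvable, and $(R_d)$ says that $c^*$ and the rows of $A$ generate $R^n$ as a convex cone. Theorem 2.1 becomes the finite-dimensional criterion of [10] for programs in inequality form.
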